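\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mb}{\mathcal{B}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{\bf Sharp rates for deep learning on rough compact input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We ask how the shape of a compact input space $\mx\subset\R^d$ affects the learning of an $s$-H\"older function, when smoothness is measured only by the derivatives on $\mx$. We assume that any two points are joined inside the domain by a path of length $\mathcal O(\|x-y\|^\beta)$, with $0<\beta<1$, and we find the worst-case rates up to logarithms.
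Deep networks need $\epsilon^{-d/(\beta s)}$ parameters to reach accuracy $\epsilon$. The usual order $\epsilon^{-d/s}$, which has been stated for every compact set, therefore fails.
The metric entropy has order $\epsilon^{-d/s_*}$ for an explicit $s_*$, which exceeds $\beta s$ when $s>1$ and obeys a different formula in the plane.
The minimax excess risk in regression is governed by $s_*$ if $\mx$ is known and by $\beta s$ if it is not. Empirical risk minimization over deep networks attains the latter rate.

\section{Introduction}
Let $D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be a training sample distributed as a pair $(X_0,Y_0)$ in $\mx\times[-1,1]$, where $\mx\subset[0,1]^d$ is compact. With the square loss, the best predictor is $h^*(x)=\E[Y_0\,|\,X_0=x]$, and a predictor $h$ has excess risk
\[ \me(h)=\E(h(X_0)-Y_0)^2-\E(h^*(X_0)-Y_0)^2=\E(h(X_0)-h^*(X_0))^2 .\]
A deep neural network (DNN) with activation $\sigma$ is a real function $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$ on $[0,1]^d$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. We write $\mh_\sigma(L,N,S,B)$ for the DNNs with at most $L$ hidden layers, width at most $N$ and at most $S$ nonzero parameters, all in $[-B,B]$. Those that are bounded by $F$ on the cube form $\mh_\sigma(L,N,S,B,F)$.

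\medskip

On the cube, about $\epsilon^{-d/s}$ parameters approximate an $s$-H\"older function within $\epsilon$ \cite{Yar,OK}, and the exact rate for ReLU networks is now known \cite{Nag}. This matches the metric entropy of the H\"older ball \cite{KT}. The results of \cite{NI,NL} on general subsets concern restrictions of functions that are smooth on the cube.

Kengne \cite[Theorem 3.2]{Ken} states the order $\epsilon^{-d/s}$ on \emph{every} compact $\mx$, for the norm built from the derivatives on $\mx$ alone. His proof follows \cite{SH} and needs Taylor remainders of size $\|x-y\|^s$. In \cite{SH}, this estimate is derived for convex sets and is made the definition of a second class on general sets. It does not follow from the derivative norm, because nearby points may be far apart inside $\mx$. What, then, is the true rate?

We answer this question on the scale of Whitney regular sets, whose inner distance is at most a constant times $\|x-y\|^\beta$. The case $\beta=1$ is Whitney's condition for extendability \cite{Whi}; see also \cite{FLW}. It is classical that for $\beta<1$ one can still extend at the price of derivatives \cite{Tou}, and our upper bound for DNNs is an application of that idea. The first contribution is that this price must be paid in full.
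\begin{itemize}
\item[(i)] On these sets, the worst-case size of an approximating DNN is $\epsilon^{-d/(\beta s)}$, up to logarithms. In particular, \cite[Theorem 3.2]{Ken} is false for all $d\ge2$ and $s\ge1$.
\end{itemize}

Widths and entropy on irregular domains have been studied for Sobolev classes of integer order, on domains with a peak \cite{Bes}, John domains \cite{Vas1} and domains with a H\"older boundary \cite{Vas2}; see \cite{NS} for the related Neumann eigenvalue problem. These works prescribe the shape of the domain near its boundary. Here the domain may wind and branch freely and $s$ may be fractional, and the two features together produce new exponents. To our knowledge the entropy in this setting was not known. It is our main contribution.
\begin{itemize}
\item[(ii)] We find the worst-case entropy exponent of the H\"older ball for all $d\ge2$, $s\ge1$ and $\beta\in(0,1)$. For $s>1$, it is strictly smaller than the exponent for DNNs. We deduce the minimax exponents of the excess risk with and without knowledge of $\mx$.
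\end{itemize}
Knowledge of the support is already known to help in other models of semi-supervised learning \cite{ASW,Niy}.

\medskip

Notations and assumptions are collected in Section 2. Approximation and entropy are treated in Section 3, and the excess risk in Section 4. All proofs are in Section 5.

\section{Notations and assumptions}
\subsection{Notations}
We fix $d\ge2$, $s\ge1$, $\beta\in(0,1)$ and $A\ge1$, and write $s=k+\alpha$ with $k=\lfloor s\rfloor$. In the omitted cases $d=1$, $s<1$ and $\beta=1$, the functions extend to the cube without loss and the classical rates hold.
\begin{itemize}
\item $\|x\|=\max_i|x_i|$. Paths are polygonal. Their length $\len(\gamma)$ and the length element $|dz|$ refer to this norm. Boxes are parallel to the axes and may be degenerate.
\item For $U\subset\R^d$, the inner distance $\rho(x,y)=\rho_U(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$ in $U$.
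\item $P^j_yf$ is the Taylor polynomial of degree $j$ of $f$ at $y$.
\item $\mn(\mh,\epsilon)$ is the least number of closed sup-norm balls of radius $\epsilon$, centered in $\mh$, that cover $\mh$.
\item $u\lesssim v$ means $u\le Cv$ with $C=C(d,s,\beta,A,\sigma)$, and $u\asymp v$ means $u\lesssim v\lesssim u$.
\item $u\lessapprox v$ means $u\le Cv\log^C(1/\epsilon)$ for all small $\epsilon$, or $u\le Cv\log^Cn$ for all large $n$. Finally, $u\approx v$ means $u\lessapprox v\lessapprox u$.
\end{itemize}

\subsection{Assumptions on the input space and the activation}
\begin{enumerate}
\item[(\textbf{A1}):] $\mx=\overline U$, where $U\subset(0,1)^d$ is open and nonempty, and $\rho_U(x,y)\le A\|x-y\|^\beta$ for all $x,y\in U$.
\item[(\textbf{A2}):] $\sigma$ is Lipschitz. Either it is non-affine and piecewise linear with finitely many pieces, or it is $C^3$ near a point where $\sigma'\sigma''\ne0$.
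\end{enumerate}
The input spaces satisfying (\textbf{A1}), each given with its $U$, form the class $\mathfrak X(A,\beta)$. For example, a connected domain that is locally the subgraph of a $\beta$-H\"older function satisfies (\textbf{A1}) for some $A$.

\section{Approximation and entropy of H\"older smooth functions}
Let $\mathcal C^s(\mx)$ consist of the $h\in C^k(U)$ whose derivatives of order at most $k$ extend continuously to $\mx$, and for which
\[ \|h\|_{\mathcal C^s}=\sum_{|\mu|\le k}\|\partial^\mu h\|_\infty+\sum_{|\mu|=k}\ \sup_{x\ne y}\frac{|\partial^\mu h(x)-\partial^\mu h(y)|}{\|x-y\|^\alpha}<\infty .\]
This is the norm used in \cite{Ken,OK}. Its unit ball is denoted by $\mb^s(\mx)$.

\begin{thm}\label{T1} Assume (\textbf{A2}).
\begin{enumerate}
\item[(i)] There is $K=K(d,s,\beta,A,\sigma)$ such that, for all $\mx\in\mathfrak X(A,\beta)$, $h\in\mb^s(\mx)$ and $\epsilon\in(0,1/2)$, the class
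\[ \mh^\epsilon=\mh_\sigma\big(K\log(1/\epsilon),\,K\epsilon^{-d/(\beta s)},\,K\epsilon^{-d/(\beta s)}\log(1/\epsilon),\,\epsilon^{-K},\,K\big) \]
contains a network $g$ with $\|g-h\|_{\infty,\mx}\le\epsilon$.
\item[(ii)] There are $A_0=A_0(d)$, $\mx\in\mathfrak X(A_0,\beta)$ and $h\in\mb^s(\mx)$ with the following property. For each fixed $K$, if $g\in\mh_\sigma(K\log(1/\epsilon),\epsilon^{-K},S,\epsilon^{-K})$ and $\|g-h\|_{\infty,\mx}\le\epsilon$, then $S\gtrapprox\epsilon^{-d/(\beta s)}$.
\end{enumerate}
\end{thm}
A single set and a single function work for all small $\epsilon$ in (ii). So the order $\epsilon^{-d/s}$ cannot be restored by letting the constants depend on $\mx$ and $h$.

\medskip

The entropy is governed by a different index. Define
\begin{equation}\label{star}
s_*=\begin{cases}
\min\Big\{s-1+\beta,\ \alpha+\dfrac{d\beta k}{d-1+\beta}\Big\} & \text{if } d\ge3,\\[3mm]
\min\Big\{s-1+\beta,\ \dfrac{2(\alpha+\beta k)}{1+\beta}\Big\} & \text{if } d=2.
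\end{cases}
\end{equation}
We have $s_*=\beta$ for $s=1$, and $\beta s<s_*<s$ for $s>1$.

\begin{thm}\label{T2}
\begin{enumerate}
\item[(i)] Uniformly over $\mx\in\mathfrak X(A,\beta)$,
\[ \log\mn(\mb^s(\mx),\epsilon)\lessapprox\epsilon^{-d/s_*}. \]
Under (\textbf{A2}), there are moreover $J\lessapprox\epsilon^{-d/s_*}$ networks whose linear span approximates every $h\in\mb^s(\mx)$ within $\epsilon$ on $\mx$.
\item[(ii)] There is $\mx\in\mathfrak X(A_0,\beta)$ with $\log\mn(\mb^s(\mx),\epsilon)\gtrapprox\epsilon^{-d/s_*}$.
\end{enumerate}
\end{thm}

\begin{rmrk}\rm
The $J$ networks in (i) depend on $\mx$ but not on $h$, so only $J$ output weights have to be fitted. The larger count in Theorem \ref{T1} is the cost of describing $\mx$ itself.

The term $s-1+\beta$ in (\ref{star}) comes from small spirals, along which a function gains a little at every turn. For $d\ge3$, the second term comes from a spiral followed by a long straight arm, which amplifies the derivatives of order $k-1$ gained in the spiral. In the plane, the arm cannot leave the spiral without crossing it. Lemma \ref{L2} turns this obstruction into an estimate, and replaces $\alpha$ by the larger number $2\alpha/(1+\beta)$ in the second term.
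\end{rmrk}

\section{Excess risk bounds}
In this section the observations are independent. Let $\mathcal P(\mx)$ be the set of laws on $\mx\times[-1,1]$ for which $h^*\in\mb^s(\mx)$. As in \cite{Ken}, the law of $X_0$ is unrestricted. An estimator $\widehat h$ is a function on $[0,1]^d$ computed from $D_n$.

\begin{thm}\label{T3} Let $A\ge A_0$.
\begin{enumerate}
\item[(i)] If the input space is unknown, then
\[ \inf_{\widehat h}\ \sup_{\mx\in\mathfrak X(A,\beta)}\ \sup_{\mathcal P(\mx)}\ \E\,\me(\widehat h)\approx n^{-\frac{2\beta s}{2\beta s+d}} .\]
Under (\textbf{A2}), this rate is attained by the empirical risk minimizer over $\mh^\epsilon$ with $\epsilon=n^{-\beta s/(2\beta s+d)}$.
\item[(ii)] If the input space is known, then
\[ \sup_{\mx\in\mathfrak X(A,\beta)}\ \inf_{\widehat h}\ \sup_{\mathcal P(\mx)}\ \E\,\me(\widehat h)\approx n^{-\frac{2s_*}{2s_*+d}} ,\]
and one set $\mx$ gives the lower bound for all large $n$.
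\end{enumerate}
\end{thm}

\begin{rmrk}\rm
For $d=s=3$ and $\beta=1/2$, the two rates are $n^{-1/2}$ and $n^{-6/11}$, against $n^{-2/3}$ on the cube. If $s$ is not an integer, the second exponent stays bounded away from zero as $\beta\to0$, while the first vanishes.

Independent sequences are $\psi$-weakly dependent, and the square loss is Lipschitz on bounded sets. The lower bounds therefore apply to the framework of \cite{Ken}, and they also hold with probability at least $1/8$. For integer $s$ and small $\beta$, no estimator satisfies a bound of the order given in \cite[Theorem 4.1]{Ken} uniformly over $\mathcal P(\mx)$. We do not address upper bounds for dependent data, or the optimal powers of the logarithms.
\end{rmrk}

\section{Proofs of the main results}
We use two results of Ohn and Kim \cite[Theorem 1 and Proposition 1]{OK}, valid under (\textbf{A2}). First, let $f$ have $\mathcal C^\tau([0,1]^d)$ norm at most $C$. Then $f$ is uniformly within $\epsilon$ of a network whose depth, width, sparsity and parameter bound are at most
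\begin{equation}\label{OK1}
K'\log(1/\epsilon),\quad K'\epsilon^{-d/\tau},\quad K'\epsilon^{-d/\tau}\log(1/\epsilon),\quad K'\epsilon^{-4(d/\tau+1)},
\end{equation}
where $K'=K'(d,\tau,C,\sigma)$. Second, for $L,N,B\ge2$ and $0<\delta\le1$,
\begin{equation}\label{OK2}
\log\mn\big(\mh_\sigma(L,N,S,B),\delta\big)\lesssim L(S+1)\log(LNB/\delta).
\end{equation}

For $f\in C^k(U)$ and $x\in\R^d$, define on $U$ the one-form
\[ \omega_x(z)=\frac1{(k-1)!}\,D^kf(z)[x-z,\dots,x-z,dz] .\]
It is the differential of $z\mapsto P_z^{k-1}f(x)$. Hence, for every path $\gamma$ from $y$ to $x$ in $U$,
\begin{equation}\label{taylor}
f(x)-P_y^{k-1}f(x)=\int_\gamma\omega_x .
\end{equation}

\subsection{Proof of Theorem \ref{T1} (i)}
Let $h\in\mb^s(\mx)$ and $x,y\in U$. For $|\mu|<k$, apply (\ref{taylor}) to $\partial^\mu(h-P^k_yh)$, with $k-|\mu|$ in place of $k$. This gives
\[ |\partial^\mu h(x)-\partial^\mu P_y^kh(x)|\lesssim\rho(x,y)^{s-|\mu|},\]
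which also holds for $|\mu|=k$. Put $\tau=\beta s$ and $k'=\lceil\tau\rceil-1\le k$. By (\textbf{A1}), for $|\mu|\le k'$,
\[ |\partial^\mu h(x)-\partial^\mu P_y^{k'}h(x)|\lesssim\|x-y\|^{\beta(s-|\mu|)}+\|x-y\|^{k'+1-|\mu|}\lesssim\|x-y\|^{\tau-|\mu|}. \]
These estimates pass to $\mx$ by continuity. By Whitney's theorem \cite[Chapter VI, Theorem 4]{St}, a bounded jet satisfying them on a closed set extends to a function on $\R^d$ with bounded derivatives up to order $k'$, those of order $k'$ being $(\tau-k')$-H\"older. The bounds do not depend on the closed set.

If $\tau$ is not an integer, the extension has $\mathcal C^\tau$ norm $\lesssim1$. If $\tau$ is an integer, this holds for its mollifications, which converge to it uniformly. Now apply (\ref{OK1}) with accuracy $\epsilon/2$. The resulting network is bounded by a constant on the cube. \qed

\subsection{Proof of Theorem \ref{T2} (i)}
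Let $M\ge2$. We shall construct a bounded linear map $\Lambda:\mathcal C^s(\mx)\to\R^J$ with $J\lesssim M\log^2M$ such that
\begin{equation}\label{ker}
\Lambda f=0\ \Longrightarrow\ \|f\|_\infty\le e_M\|f\|_{\mathcal C^s},\qquad e_M=CM^{-s_*/d}\log M.
\end{equation}
Set $r_0=M^{-\beta/(d-1+\beta)}$ and $r_1=M^{-\beta/d}$, so that $r_0\le r_1$.

\begin{lem}\label{L1}
There is $E\subset U$ with $|E|\lesssim M\log M$ such that every point of $U$ is within $M^{-1/d}$ of $E$ in norm, and the following holds. If $\gamma$ is a path in $U$ from a point of $E$ to $x$ with $\len(\gamma)\le\rho(x,E)+r_0$, then for $0\le p\le k$,
\[ \int_\gamma\|x-z\|^p\,|dz|\lesssim\big(r_0^{1+p}+r_1M^{-p/d}\big)\log M .\]
\end{lem}
\emph{Proof.} Let $\delta(r)=M^{-1}r^{-(d-1)/\beta}$. Note that $\delta(r_0)=r_0$ and $\delta(r_1)=M^{-1/d}$. For $r=2^jr_0\le r_1$ with $j\ge0$, let $U_r$ be the set of $z\in U$ from which some path in $U$ of length at most $r$ reaches norm distance $\delta(r)$ from $z$. Let $E_r$ be a maximal subset of $U_r$ with mutual inner distances at least $3r$.

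Choose one such path for each point of $E_r$. These paths are at inner distance at least $r$ from each other, hence at norm distance at least $w=(r/A)^{1/\beta}$. Their open $w/2$-neighborhoods are thus disjoint subsets of $[-1,2]^d$. Each path projects on some axis onto an interval of length at least $\delta(r)$, so its neighborhood has volume at least $\delta(r)w^{d-1}$ by Fubini's theorem. Therefore $|E_r|\lesssim M$.

Let $E$ be the union of the $E_r$, of a maximal $r_1$-separated subset of $(U,\rho)$, and of a maximal $M^{-1/d}$-separated subset of $(U,\|\cdot\|)$. By (\textbf{A1}), the last two sets have $\lesssim M$ points.

Parametrize $\gamma$ by arclength, starting from $E$. We have $\len(\gamma)\le2r_1$ and
\[ \rho(\gamma(t),E)\ge\rho(x,E)-(\len(\gamma)-t)\ge t-r_0 .\]
If $t\in[4r,8r]$ with $r=2^jr_0$, then $r\le r_1$ and $\rho(\gamma(t),E_r)\ge3r$. By maximality, $\gamma(t)\notin U_r$. So the part of $\gamma$ with parameter in $[4r,8r]$ has diameter at most $8\delta(r)$. The part with parameter in $[0,4r_0]$ has diameter at most $4\delta(r_0)$. Summing a geometric series, we get
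\[ \|x-\gamma(t)\|\lesssim\delta(\max(t,r_0)). \]
The integral is thus $\lesssim r_0^{1+p}+\int_{r_0}^{2r_1}t\,\delta(t)^p\,dt/t$. The power function $t\,\delta(t)^p$ is largest at an endpoint, and the claim follows. \qed

\medskip

(1) \emph{The case $d\ge3$, or $k=1$, or $\alpha=0$.}
Let $\Lambda f$ list the numbers $\partial^\mu f(y)$ for $y\in E$ and $|\mu|\le k$. If $\Lambda f=0$ and $\|f\|_{\mathcal C^s}\le1$, then
\begin{equation}\label{small}
\|\partial^\mu f\|_\infty\le M^{-\alpha/d}\quad\text{for }|\mu|=k.
\end{equation}
By (\ref{taylor}) and Lemma \ref{L1} with $p=k-1$,
\[ \|f\|_\infty\lesssim M^{-\alpha/d}\big(r_0^k+r_1M^{-(k-1)/d}\big)\log M .\]
This is (\ref{ker}) for $d\ge3$. It is also (\ref{ker}) for $d=2$ when $k=1$ or $\alpha=0$, since the two formulas in (\ref{star}) then agree.

\medskip

(2) \emph{The case $d=2$, $k\ge2$, $0<\alpha<1$.}
By (\textbf{A1}), there is a finite $V\subset U$ with $\rho(\cdot,V)\le M^{-s}$ on $U$. Since $|f(x)-f(x')|\lesssim\rho(x,x')$ on the unit ball, it suffices to bound $f$ on $V$.

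Join $E$ to each $x\in V$ by a path of length at most $\rho(x,E)+r_0$. After subdivision, the union of these paths is a finite plane graph. Take in it a shortest-path forest rooted at $E$. We obtain simple paths $\gamma_x$ from $E$ to $x$, with the same length bound, such that
\begin{equation}\label{forest}
\text{two of the paths through a point $z$ coincide from their origins up to $z$.}
\end{equation}
Let $Q$ be an open square. A \emph{passage} through $Q$ is the closure of a component of $\gamma_x\cap Q$, for some $x\in V\setminus\overline Q$, oriented as $\gamma_x$. It ends on $\partial Q$, and it starts on $\partial Q$ or in $E\cap Q$.

\begin{lem}\label{L2}
Let $Q$ have side $4t$, where $t\ge M^{-1/2}$, and let $Q'$ be the concentric closed square of side $2t$. One can mark $\lesssim Mt^2+|E\cap Q|$ passages so that the following holds. Let $\omega$ be a one-form on $\R^2$, supported in $Q'$, whose coefficients are $\alpha$-H\"older with constant $H$. If $\omega$ has zero integral on each marked passage, then for every passage $c$,
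\[ \Big|\int_c\omega\Big|\lesssim H(Mt)^{-\alpha}\len(c). \]
\end{lem}
\emph{Proof.} For each $y\in E\cap Q$ from which a passage starts, mark a shortest such passage $c_y$. If $c\ne c_y$ also starts at $y$, let $\hat c$ be the arc in $c_y\cup c$ from the end of $c_y$ to the end of $c$. If $c$ starts on $\partial Q$, let $\hat c=c$. In both cases $\hat c$ is a simple polygonal cross-cut of $Q$, and
\[ \int_{\hat c}\omega=\int_c\omega,\qquad\len(\hat c)\le2\len(c). \]
Fix a point of $Q$ on none of the passages. Of the two components of $Q\setminus\hat c$, let $O_c$ be the one that does not contain this point.

We claim that, up to null sets, any two sets $O_c$ are nested or disjoint. By (\ref{forest}), two cross-cuts $\hat c_1,\hat c_2$ are either disjoint in $Q$, or share an initial arc and do not meet afterwards. Hence $(\hat c_2\setminus\hat c_1)\cap Q$ is connected and lies in one component of $Q\setminus\hat c_1$. The other component misses $\hat c_2$, so it lies in one component of $Q\setminus\hat c_2$. One of the four intersections of a side of $\hat c_1$ with a side of $\hat c_2$ is therefore empty. It is not the one containing the fixed point, which proves the claim.

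Go through the passages other than the $c_y$ by increasing length. Mark $c$ if $O_c\triangle O_{c'}$ has area at least $1/M$ for every $c'$ already marked in this process. To count the resulting sets $O_c$, discard the at most one set of area below $1/(2M)$, and order the others by inclusion into a forest.
\begin{itemize}
\item The minimal sets are disjoint, so there are at most $32Mt^2$ of them.
\item The sets with at least two children are no more numerous than the minimal ones.
\item For the sets with exactly one child, the differences between set and child are disjoint and have area at least $1/M$. There are at most $16Mt^2$ such sets.
\end{itemize}
This gives the required count.

Now let $c$ be unmarked. We may assume that $c$ meets $Q'$, so that $\len(c)\ge t$. Some marked $c'$ has $\len(c')\le\len(c)$ and $\operatorname{area}(O_c\triangle O_{c'})<1/M$. We compare $c$ and $c'$ by the known interpolation between length and area for H\"older forms (see \cite{Sim}). Let $\tilde\omega$ be the mollification of $\omega$ at scale $\eta=1/(2Mt)\le t/2$. It has compact support in $Q$, and
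\[ \|\omega-\tilde\omega\|_\infty\lesssim H\eta^\alpha,\qquad\|d\tilde\omega\|_\infty\lesssim H\eta^{\alpha-1}. \]
Green's formula gives $|\int_{\hat c}\tilde\omega|=|\int_{O_c}d\tilde\omega|$, and likewise for $c'$. Since $\int_{\hat c'}\omega=0$,
\[ \Big|\int_c\omega\Big|\le\Big|\int_{\hat c}(\omega-\tilde\omega)\Big|+\Big|\int_{\hat c'}(\omega-\tilde\omega)\Big|+\frac{\|d\tilde\omega\|_\infty}{M}\lesssim H\eta^\alpha(\len(c)+t). \]
The lemma follows. \qed

\medskip

Let $t_j=2^{-j}$ for $0\le j\le j_*$, where $M^{-1/2}\le t_{j_*}<2M^{-1/2}$. For $v\in t_j\Z^2\cap[0,1]^2$, let $Q_{j,v}$ be the open square with center $v$ and side $4t_j$, and let
\[ \varphi_{j,v}(z)=(1-|z_1-v_1|/t_j)_+\,(1-|z_2-v_2|/t_j)_+ .\]
For each marked passage $c$ through $Q_{j,v}$, the function $x\mapsto\int_c\varphi_{j,v}\omega_x$ is a polynomial of degree less than $k$. Its coefficients are bounded linear functionals of $f$. Append all of them to the map $\Lambda$ of step (1). Each level $j$ contributes $\lesssim M+|E|$ functionals, so $J\lesssim M\log^2M$.

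Let $\Lambda f=0$ and $\|f\|_{\mathcal C^s}\le1$. Extend each derivative of order $k$ separately to $\R^2$, keeping its H\"older constant and the bound (\ref{small}). This extends the forms $\omega_x$ and does not change their integrals on passages.

Fix $x\in V$, and define on $[0,1]^2$
\[ \chi_j=\sum_{\|v-x\|\ge4t_j}\varphi_{j,v}. \]
Then $\chi_0=0$ and $0\le\chi_j\le1$. Also, $\chi_j(z)=0$ for $\|z-x\|\le3t_j$, and $\chi_j(z)=1$ for $\|z-x\|\ge5t_j$. Both $\chi_j$ and $\chi_{j-1}$ are piecewise bilinear on the grid $t_j\Z^2$, so
\[ \chi_j-\chi_{j-1}=\sum_va_{j,v}\varphi_{j,v},\qquad a_{j,v}=\chi_j(v)-\chi_{j-1}(v)\in[-1,1]. \]
If $a_{j,v}\ne0$, then $4t_j\le\|v-x\|\le10t_j$, and hence $2t_j\le\|z-x\|\le12t_j$ on $Q_{j,v}$. In particular, these squares have bounded overlap over all $j$ and $v$.

For such a pair $(j,v)$, the product of $\varphi_{j,v}$ with a monomial of degree $k-1$ in $x-z$ has sup-norm $\lesssim t_j^{k-1}$ and Lipschitz constant $\lesssim t_j^{k-2}$. By (\ref{small}), the derivatives of order $k$ of $f$ are bounded by $t_j^\alpha$. So $\varphi_{j,v}\omega_x$ has $\alpha$-H\"older constant $\lesssim t_j^{k-1}$. Summing the bound of Lemma \ref{L2} over the passages of $\gamma_x$ gives
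\[ \Big|\int_{\gamma_x}\varphi_{j,v}\omega_x\Big|\lesssim M^{-\alpha}\int_{\gamma_x\cap Q_{j,v}}\|x-z\|^{k-1-\alpha}|dz| .\]
On the support of $1-\chi_{j_*}$ we have $\|x-z\|\le10M^{-1/2}$, so there
\[ |\omega_x(z)|\lesssim M^{-\alpha/2}\|x-z\|^{k-1}\lesssim M^{-\alpha}\|x-z\|^{k-1-\alpha}. \]
Insert $1=(1-\chi_{j_*})+\sum_{j,v}a_{j,v}\varphi_{j,v}$ in (\ref{taylor}), and use Lemma \ref{L1} with $p=k-1-\alpha$. We obtain
\[ |f(x)|\lesssim M^{-\alpha}\int_{\gamma_x}\|x-z\|^{k-1-\alpha}|dz|\lesssim\big(M^{-\frac{\alpha+\beta k}{1+\beta}}+M^{-\frac{s-1+\beta}2}\big)\log M .\]
This proves (\ref{ker}) in the remaining case.

\medskip

(3) \emph{Conclusion.} Write $\mb=\mb^s(\mx)$. The set $\Lambda\mb\subset\R^J$ is bounded, convex and symmetric. By comparison of volumes in its span, it is covered by at most $(1+2/e_M)^J$ sets $\Lambda f_i+e_M\Lambda\mb$ with $f_i\in\mb$. Thus each $f\in\mb$ satisfies $\Lambda(f-f_i-e_Mg)=0$ for some $i$ and some $g\in\mb$. If $e_M\le1$, then (\ref{ker}) gives $\|f-f_i\|_\infty\le4e_M$. Choosing $M\lessapprox\epsilon^{-d/s_*}$ with $4e_M\le\epsilon$ proves the entropy bound.

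By (\ref{ker}) and the Hahn--Banach theorem, for each $x\in\mx$ there is $u(x)\in\R^J$ with $|f(x)-u(x)\cdot\Lambda f|\le e_M$ for all $f\in\mb$. The ball $\mb$ is equicontinuous by (\textbf{A1}). Combining finitely many vectors $u(x_i)$ with a fine partition of unity, we get a continuous $u$ with error at most $2e_M$. Networks are dense in $C(\mx)$ by (\ref{OK1}), and $\Lambda\mb$ is bounded. So the $J$ coordinates of $u$ can be replaced by networks, with error at most $3e_M$. \qed

\subsection{Proofs of Theorem \ref{T1} (ii) and Theorem \ref{T2} (ii)}
All the lower bounds come from the next lemma.

\begin{lem}\label{L3}
There is $A_0=A_0(d)$ with the following property. For $\tau\in\{s_*,\beta s\}$, there are $\kappa>0$, disjoint finite sets $\Pi_j\subset(0,1)^d$ and numbers $a_j\in(0,1]$, indexed by $j\ge j_0$, with
\[ M_j:=|\Pi_j|\asymp2^{\kappa j},\qquad a_j\asymp j^{-2(s+1)}M_j^{-\tau/d}. \]
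For every $\xi:\bigcup_j\Pi_j\to\{0,1\}$, there are $\mx_\xi\in\mathfrak X(A_0,\beta)$ containing all the $\Pi_j$ and $h_\xi\in\mb^s(\mx_\xi)$ such that $h_\xi=a_j\xi$ on $\Pi_j$ for all $j$. For $\tau=s_*$, the set $\mx_\xi$ can be taken independent of $\xi$.
\end{lem}
\emph{Proof.} We use repeatedly the following fact, which is checked coordinate by coordinate.
\begin{enumerate}
\item[($*$)] If two boxes, both open or both closed, meet and contain $x$ and $y$ respectively, then their intersection contains a point $z$ with $\max(\|x-z\|,\|y-z\|)\le\|x-y\|$.
\end{enumerate}

(1) \emph{A spiral.} For $m\ge2$, put $c_i=3-i/m$. The plane arc $\mathsf S_m$ starts at $(-4,-3)$ and visits, for $i=0,\dots,m-1$, the points
\[ (c_i,-c_i),\quad(c_i,c_i),\quad(-c_i,c_i),\quad(-c_i,-c_{i+1}), \]
except that the very last of these is replaced by $(-c_{m-1},0)$. It then ends at $(-1,0)$. This simple arc lies in the annulus $2\le\|z\|\le3$, apart from the two leads $[-4,-3]\times\{-3\}$ and $[-2,-1]\times\{0\}$. Its $m$ bottom sides, at heights $-c_i$, are called its \emph{gates}.

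The length of $\mathsf S_m$ between $z$ and $z'$ is at most $C(1+m\,|\,\|z\|-\|z'\|\,|)$. Two disjoint sides are at distance at least $1/m$. Using ($*$) for consecutive sides, we get
\begin{equation}\label{dist}
\rho_{\mathsf S_m}(z,z')\le Cm\|z-z'\| .
\end{equation}

(2) \emph{Four skeletons.} Let $q=2^j$ be large. Let $T=q^d$ in case (c) below, and $T=q$ in the other cases. Set
\[ w=T^{-1/(1-\beta)},\qquad r=Tw=w^\beta. \]
Each case specifies a box, the \emph{cell}, and its contents, \emph{in units of $w$}. We tile a box $\Omega=\prod_i[0,l_i]$, with $1/2\le l_i\le1$ in true units, by translates of the cell. The skeleton $\Gamma$ is the union of the boundaries of the cells (the \emph{walls}) and of their contents.
\begin{enumerate}
\item[(a)] \emph{Spirals.} The cell is $[-4,4]^d$. It contains the wire $\mathsf S_q\times\{0\}^{d-2}$.

\item[(b)] \emph{Teeth, for $d=2$.} This is the classical comb. The cell is $[-q,2q]\times[-1,1]$. It contains the wire $[-q,q]\times\{0\}$, which is a single gate.

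\item[(c)] \emph{Spirals with arms, for $d\ge3$.} The cell is $[-4q,4q]^{d-1}\times[0,3T]$, and it contains $m=q^{d-1}$ wires. List $\{1,\dots,q\}^{d-1}$ as $p^1,\dots,p^m$, with non-increasing first coordinate. Wire $i$ first follows $q\mathsf S_m\times\{0\}^{d-3}\times\{iq\}$, which ends at $(-q,0,\dots,0,iq)$. It changes the coordinates $2,\dots,d-1$ to those of $p^i$, one at a time, and then the first coordinate. Finally it rises from $(p^i,iq)$ to $(p^i,2T)$. Because of the ordering, it reaches $p^i$ without meeting the vertical part of an earlier wire. The wires are therefore disjoint.

\item[(d)] \emph{Interlaced plates.} The cell is $[-q,3q]\times[-5q,5q]^{d-1}$. With $I=[0,q]^{d-2}$, it contains the gate $[-q,q]\times\{0\}^{d-1}$, the spine $\{q\}\times[0,4q]\times I$ and, for $0\le i<q$, the plates
\[ [q,3q-1]\times\{4i\}\times I\ \text{ (type 1)},\qquad[q+1,3q]\times\{4i+2\}\times I\ \text{ (type 0)}. \]
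Plates of type 1 meet the spine, and plates of type 0 meet the wall. The \emph{pins} are the integer points of the sets $[q+1,3q-1]\times\{4i+1\}\times I$. Each pin is joined by a unit segment to the adjacent plate whose type is the value of $\xi$ at that pin. This choice is made separately in each cell. Here the wire consists of the gate, followed by the spine, the plates of type 1 and the segments attached to them.
\end{enumerate}
In every case, a wire meets the rest of $\Gamma$ only at its starting point, which lies on a wall.

\medskip

(3) \emph{Regularity and thickening.} The constants in this step depend only on $d$. Every point of $\Gamma$ is joined to a vertex of its cell by a path of length at most $Cr$. Following the edges of the cells, we get
\[ \rho_\Gamma(x,y)\le C(r+\|x-y\|)\le C'\|x-y\|^\beta\qquad\text{if }\|x-y\|\ge w. \]
The skeleton is a union of boxes with vertices in $w\Z^d$ and of the annular parts of the spirals. Each annular part is at distance at least $w$ from everything but its own spiral. So if $\|x-y\|<w$, then $x$ and $y$ lie on one spiral, or in two lattice boxes, which must meet. By (\ref{dist}) and ($*$),
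\[ \rho_\Gamma(x,y)\le CT\|x-y\|=Cw^{\beta-1}\|x-y\|\le C\|x-y\|^\beta. \]

Now regard $\Gamma$ as the finite union of its faces, plates, spines and segments. Choose $\eta<w/100$ such that any two of these boxes that are disjoint are more than $4\eta$ apart. Put $W=\Gamma+(-\eta,\eta)^d$, and let $x,y\in W$. If $\|x-y\|\ge\eta$, then $\rho_W(x,y)\le2\eta+C(3\|x-y\|)^\beta$. If $\|x-y\|<\eta$, then $x$ and $y$ lie in the thickenings of two boxes that meet, and ($*$) applies. In both cases $\rho_W(x,y)\le C\|x-y\|^\beta$.

\medskip

(4) \emph{Functions.} We use true units, with the origin of the cell as in step (2). Define the gate length $\ell$ and the clearance $b$ by
\[ (\ell,b)=(w,w),\quad(r,w),\quad(qw,qw),\quad(r,r) \]
in cases (a), (b), (c), (d) respectively. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,-1/2]$ and $\chi=1$ on $[1/2,\infty)$.

To each wire we attach a function $\nu$ on $W$ that counts the gates passed. On the thickening of a box of the wire that is preceded by $\iota$ gates, set $\nu=\iota+\chi(z_1/\ell)$ if the box is a gate, and $\nu=\iota$ otherwise. On all other thickened boxes, set $\nu=0$. These definitions agree on overlaps, even for the $2\eta$-thickenings. Hence $\nu$ is smooth near $\overline W$, and it vanishes on the thickened walls. In the four cases, let
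\[ f=w^s\nu,\qquad f=w^\alpha r^k\nu,\qquad f=\ell^s\Big(\frac{z_d-i\ell}{\ell}\Big)^{k-1}\nu\ \text{ for wire }i,\qquad f=r^s\nu. \]

Let $G$ be the union of the thickened gates of the wire, and let $|\mu|=k$. The integer $\iota$ multiplies a polynomial of degree less than $k$, so it disappears from $\partial^\mu f$. On $G$, the derivative $\partial^\mu f$ is therefore given by a single smooth formula. On the convex hull of $G$, this formula has sup-norm $\lesssim b^\alpha$ and Lipschitz constant $\lesssim b^{\alpha-1}$. Moreover, $\partial^\mu f$ vanishes outside $G\cap\{|z_1|\le\ell/2\}$, and this set is at distance at least $b/3$ from $W\setminus G$. So $\partial^\mu f$ has $\alpha$-H\"older constant $\lesssim1$ on $W$.

For $|\mu|<k$, the sup-norm of $\partial^\mu f$ is $\lesssim qw^s+w^{s-|\mu|}$ in case (a), and $\lesssim b^\alpha r^{k-|\mu|}$ in the other cases. In (c) we use here that $m\ell=r$. Thus $\|f\|_{\mathcal C^s}\lesssim1$. Different wires give functions with disjoint supports. The same bound therefore holds for every combination of them with coefficients in $[0,1]$.

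Call \emph{test points} the ends of the wires in (a)--(c), and the pins in (d). The table gives the order of their number, and a value $a$.
\[
\begin{array}{c|c|c|c}
 & \text{number }M_j & a & \tau\text{ such that }a\asymp M_j^{-\tau/d}\\ \hline
\text{(a)} & w^{-d} & qw^s=w^{s-1+\beta} & s-1+\beta\\
\text{(b)} & w^{-1-\beta} & w^\alpha r^k & 2(\alpha+\beta k)/(1+\beta)\\
\text{(c)} & \ell^{-d}=w^{-(d-1+\beta)} & \ell^sm^k=\ell^\alpha r^k & \alpha+d\beta k/(d-1+\beta)\\
\text{(d)} & w^{-d} & r^s & \beta s
\end{array}
\]
In (a)--(c), the function $f$ is at least $a$ at the end of its own wire. A suitable combination $f_j$ thus equals $a\xi$ at the test points, and $W$ does not depend on $\xi$. In (d), the sum $f_j$ of the functions of all the cells equals $a\xi$ at the pins, whose positions do not depend on $\xi$. For $\tau=s_*$ we use the case that attains the minimum in (\ref{star}). For $\tau=\beta s$ we use (d).

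\medskip

(5) \emph{Gluing.} Let $U_0=(0,1)^{d-1}\times(0,1/2)$ and $\lambda_j=j^{-2}/100$. Choose points $y_j=(u_j,1/2,\dots,1/2)$, with $u_j$ increasing, such that the cubes $y_j+\lambda_j[-3,3]^d$ are disjoint and lie in $(0,1)^d$. Apply the map $z\mapsto y_j+\lambda_jz$ to the objects built with $q=2^j$. Let $W_j$, $\Pi_j$, $\Omega_j$ and $\Omega_j^+$ be the images of $W$, the test points, $\Omega$ and $\Omega+(-\eta,\eta)^d$. Set
\[ U=U_0\cup\bigcup_{j\ge j_0}W_j,\qquad\mx_\xi=\overline U. \]
We have $W_j\subset\Omega_j^+$. The shell $\Omega_j^+\setminus\Omega_j$ lies in the thickened walls, and it contains the nonempty set $\Omega_j^+\cap U_0$.

We check (\textbf{A1}). Within one $W_j$, it follows from step (3), since $\lambda_j\le1$. For $x\in W_j$ and $y\in U_0$, apply ($*$) to $\Omega_j^+$ and $U_0$, and pass through the point obtained. For $x\in W_i$ and $y\in W_j$ with $i\ne j$, we have $\|x-y\|\ge\lambda_i+\lambda_j$, and a path through $U_0$ has length at most $C\|x-y\|$. Hence $\mx_\xi\in\mathfrak X(A_0,\beta)$ for some $A_0(d)$.

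Finally, let
\[ h_\xi=c\sum_j\lambda_j^{s+1}f_j\big((\cdot-y_j)/\lambda_j\big), \]
where the $j$-th term is extended by zero outside $W_j$. This term vanishes on the shell, and every segment from $W_j$ to $U\setminus W_j$ meets the shell. So the extension does not increase its norm, which is $\lesssim\lambda_j$. The terms have disjoint supports and $\lambda_j\to0$. Hence the derivatives of $h_\xi$ up to order $k$ extend continuously to $\mx_\xi$, and $h_\xi\in\mb^s(\mx_\xi)$ for a small constant $c$. The lemma holds with $a_j=c\lambda_j^{s+1}a$. \qed

\medskip

For small $\epsilon$, let $j$ be the largest index with $a_j\ge8\epsilon$. Then
\begin{equation}\label{choice}
a_j\asymp\epsilon,\qquad j\asymp\log(1/\epsilon),\qquad M_j\gtrapprox\epsilon^{-d/\tau}.
\end{equation}
For $\tau=s_*$, the ball $\mb^s(\mx)$ contains $2^{M_j}$ functions at mutual distance at least $8\epsilon$. This proves Theorem \ref{T2} (ii).

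For $\tau=\beta s$, let $\mh_j=\mh_\sigma(j^2,e^{j^2},M_j/j^5,e^{j^2})$. By (\ref{OK2}),
\[ \log\mn(\mh_j,a_j/4)\lesssim M_j/j+j^4=o(M_j). \]
Suppose that each of the $2^{M_j}$ patterns $a_j\xi$ is within $a_j/8$ on $\Pi_j$ of a member of $\mh_j$. These members are at mutual distance at least $3a_j/4$, which contradicts the last bound for large $j$. We can therefore choose $\xi$ so that, for all large $j$, no member of $\mh_j$ is within $a_j/8$ of $a_j\xi$ on $\Pi_j$.

Take $\mx=\mx_\xi$ and $h=h_\xi$. For fixed $K$ and small $\epsilon$, the index in (\ref{choice}) satisfies $K\log(1/\epsilon)\le j^2$. A network $g$ as in Theorem \ref{T1} (ii) cannot belong to $\mh_j$. Hence $S>M_j/j^5\gtrapprox\epsilon^{-d/(\beta s)}$. \qed

\subsection{Proof of Theorem \ref{T3}}
(1) \emph{Upper bounds.} We recall the standard oracle inequality. Let $\widehat h$ minimize the empirical risk over a class $\mh$ of functions bounded by a constant. The variable $\Delta_h=(h(X_0)-Y_0)^2-(h^*(X_0)-Y_0)^2$ is bounded, with $\E\Delta_h=\me(h)$ and $\E\Delta_h^2\lesssim\me(h)$. By Bernstein's inequality, its empirical mean $\widehat\Delta_h$ satisfies
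\[ \mathbb P\big(\me(h)>2\widehat\Delta_h+u\big)\le e^{-cnu}\qquad\text{for all }u>0. \]
Take a union bound over a $\delta$-net of $\mh$, and use $\E\widehat\Delta_{\widehat h}\le\inf_\mh\me$. This yields
\[ \E\,\me(\widehat h)\lesssim\inf_{h\in\mh}\me(h)+\frac{1+\log\mn(\mh,\delta)}n+\delta .\]
Let $\delta=1/n$. For (i), take $\mh=\mh^\epsilon$, which does not depend on $\mx$. By Theorem \ref{T1} (i) and (\ref{OK2}), the bound is $\lesssim\epsilon^2+n^{-1}\epsilon^{-d/(\beta s)}\log^3n$, as required. For (ii), take for $\mh$ a minimal $\epsilon$-net of $\mb^s(\mx)$ with $\epsilon=n^{-s_*/(2s_*+d)}$, and use Theorem \ref{T2} (i).

\medskip

(2) \emph{Lower bounds.} We use Assouad's argument. Apply Lemma \ref{L3} with $\tau=\beta s$ for (i), and with $\tau=s_*$ for (ii). Let $j$ be the smallest index with $na_j^2\le M_j/16$. For large $n$, we have $M_j/a_j^2\asymp n$ and $j\asymp\log n$, so $a_j^2\approx n^{-2\tau/(2\tau+d)}$.

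For $\xi$ vanishing outside $\Pi_j$, let $X_0$ be uniform on $\Pi_j$, and let $Y_0\in\{-1,1\}$ have conditional mean $h_\xi(X_0)$. This law belongs to $\mathcal P(\mx_\xi)$, and
\[ \me(\widehat h)=M_j^{-1}\sum_{p\in\Pi_j}\big(\widehat h(p)-a_j\xi(p)\big)^2 .\]
Consider two patterns that differ only at $p$. The Kullback--Leibler divergence of the law of $D_n$ with $\xi(p)=1$ from the law with $\xi(p)=0$ is at most $na_j^2/M_j\le1/16$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $u^2+(u-a_j)^2\ge a_j^2/2$ for all $u$, the expectation of $(\widehat h(p)-a_j\xi(p))^2$, averaged over the two laws, is at least $3a_j^2/16$. Averaging over $p$ and $\xi$, we find a pattern with $\E\,\me(\widehat h)\ge3a_j^2/16$.

This proves (i). It also proves (ii), because $\mx_\xi$ is then one fixed set.

The same argument applies to $\widehat h$ truncated to $[0,a_j]$, whose excess risk is at most $\min(a_j^2,\me(\widehat h))$. Hence, for some pattern, $\me(\widehat h)\ge a_j^2/16$ with probability at least $1/8$. \qed

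\end{document}
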